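\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{A Short Proof of First- and Second-Order Leakage Bounds for Wiretap Codes using Universal Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Akcay's first- and second-order bounds on the mutual information leaked by wiretap codes built from universal$_2$ hash functions. The setting is unchanged: finite alphabets, a uniform message, a public seed, hash functions with preimages of equal size, and channel codes whose gap to capacity is negligible at the order considered. The bounds follow from one finite-length inequality, proved by one use each of Hoeffding's and Jensen's inequalities. The conjecture assumed in the original theorem is not needed, and the channel-dependent constant in its second-order bound disappears.
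\end{abstract}

\section{Introduction}

Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} determined the rates at which a noisy channel can carry a message while hiding it from an eavesdropper. One way to build codes for this task is to place the inverse of a universal hash function in front of an ordinary channel code \cite{hayashi,hm,tv}. For this construction, Akcay \cite[Theorem~2]{akcay} bounds the leaked mutual information at the orders $n$ and $(\sqrt n)^{1+\gamma}$, $0<\gamma<1$. That proof passes from typical sets to smooth max-information, then to Shannon entropy, then to R\'enyi entropy, and ends with a hashing lemma of Hayashi and Tan \cite{ht}. The passage from Shannon to R\'enyi entropy is assumed as a conjecture.

Our purpose is to prove the same bounds directly. We discard one event, on which the eavesdropper's likelihood is too large compared with a fixed product distribution, and compute one expectation on its complement. Types, max-information, R\'enyi quantities and the conjecture all drop out. Apart from Jensen's inequality, the only result used without proof is Hoeffding's inequality.

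The ingredients are known, and our contribution is the way they are combined. Averaging over the seed inside a logarithm goes back to Bennett et al.\ \cite{bbcm}; see \cite{hk} for the analogous step with random codebooks. The closest work is that of Tyagi and Vardy \cite[Lemma~4]{tv}, whose proof contains our estimate \eqref{eq:collision} and whose bound has an error term of the same form as ours. They continue through the log-sum inequality to smooth max-information, which must then be bounded separately. Their main term grows exponentially above the secrecy threshold, so it does not directly give the normalized bounds. Hayashi and Matsumoto \cite{hm} already proved that the leakage vanishes below the first-order threshold, using the Gallager function and an additivity theorem of Arimoto. We replace these steps by the comparison with the capacity-achieving output distribution familiar from the strong converse \cite[Section~5.8]{gallager}. A reference output distribution is also used in \cite{ysp}, for secrecy in variational distance.

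Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:div} recalls a divergence bound, and Section~\ref{sec:hash} describes the hash functions. Section~\ref{sec:ach} proves the finite-length inequality and the main theorem. It ends with two examples, not used in the proof, which show that the bounds can be attained and that the conjecture of \cite{akcay} is false in general.

\section{Preliminaries}
\label{sec:prelim}

All alphabets are finite, logarithms are natural, and $|y|^+:=\max\{y,0\}$.

\begin{defn}
For a channel $U$ and an input distribution $P$, write $U_x:=U(\cdot|x)$ and let $PU$ be the output distribution. With $D$ denoting relative entropy, the mutual information and the capacity are
\[
I(P;U):=\sum_xP(x)D(U_x\|PU),\quad C_U:=\max_P I(P;U).
\]
For random variables we write $I(X\wedge Y)$.
\end{defn}

\begin{lem}[Hoeffding {\cite[Theorem~2]{hoeffding}}]
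\label{lem:hoeffding}
If $Z$ is a sum of $n$ independent random variables with values in $[-b,b]$, where $b>0$, then $\Pr(Z>\Ex Z+t)\le e^{-t^2/(2nb^2)}$ for every $t>0$.
\end{lem}

\section{Channel Model}
\label{sec:model}

Let $V:\bX\to\bY$ and $W:\bY\to\bE$ be discrete memoryless channels (DMCs), and put $U:=W\circ V$. A message $M$, uniform on $\bM$, is encoded into $\bX^n$ with the help of a public seed $S$ that is independent of $M$. The legitimate receiver sees the output $Y^n$ of $V^n$, and the eavesdropper sees the output $E^n$ of $U^n$. The leaked information is
\[
I(M\wedge E^nS)=\log|\bM|-H(M|E^nS).
\]
In \cite{akcay} the seed is called $X_n$ and this quantity is written $C_1(f_{X_n}(A_n)|E^nX_n)$.

\section{Divergence Bound}
\label{sec:div}

The next fact is standard \cite[Theorem~4.5.1]{gallager}. We include a proof for completeness.

\begin{lem}
\label{lem:Q}
There is a distribution $Q$ on $\bE$ such that $D(U_x\|Q)\le C_U$ for every $x\in\bX$.
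\end{lem}
\begin{proof}
Let $P$ attain $C_U$ and put $Q:=PU$. For $0<\lambda<1$ let $P_\lambda:=(1-\lambda)P+\lambda\delta_x$, where $\delta_x$ is the point mass at $x$, and let $Q_\lambda:=P_\lambda U$. Since $\sum_{x'}P(x')D(U_{x'}\|Q_\lambda)=C_U+D(Q\|Q_\lambda)$,
\[
C_U\ge I(P_\lambda;U)\ge(1-\lambda)C_U+\lambda D(U_x\|Q_\lambda).
\]
Hence $D(U_x\|Q_\lambda)\le C_U$. Let $\lambda\to0$.
\end{proof}

We fix such a $Q$. The divergences are finite, so we can also fix $b>0$ with $|\log(U(z|x)/Q(z))|\le b$ whenever $U(z|x)>0$. Both depend only on $U$.

\section{Universal Hashing}
\label{sec:hash}

\begin{defn}[\cite{hayashi,akcay}]
A random function $f_S:\bA\to\bM$ is universal$_2$ if
\[
\Pr(f_S(a)=f_S(a'))\le 1/|\bM|\quad\text{for all }a\ne a'.
\]
It is c-universal$_2$ if, in addition, every preimage $f_s^{-1}\{m\}$ has $|\bA|/|\bM|$ elements.
\end{defn}

Let $f_S$ be c-universal$_2$ and, given $(M,S)$, draw $A$ uniformly from $f_S^{-1}\{M\}$. Then $M=f_S(A)$. For each value of the seed the preimages split $\bA$ into equal parts, so $A$ is uniform on $\bA$ and independent of $S$.

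\section{Achievability Bounds on the Wiretap Channel}
\label{sec:ach}

A channel encoder $e_0:\bA\to\bX^n$, a decoder $d_0:\bY^n\to\bA$ and a c-universal$_2$ hash function $f_S$ define a wiretap code as in \cite{hayashi,hm,tv,akcay}:
\begin{itemize}
\item the sender draws $A$ as above and transmits $e_0(A)$;
\item the receiver outputs $f_S(d_0(Y^n))$.
\end{itemize}
The receiver is correct whenever $d_0(Y^n)=A$, so the average error probability is at most that of $(e_0,d_0)$. Since $E^n$ is generated from $A$ alone, $S$ is independent of $(A,E^n)$.

\begin{thm}
\label{thm:finite}
Put $\Delta:=\log|\bM|-\log|\bA|+nC_U$. For every such code and every $t>0$,
\begin{equation}
\label{eq:finite}
I(M\wedge E^nS)\le\log(1+e^{\Delta+t})+e^{-\frac{t^2}{2nb^2}}\log|\bM|.
\end{equation}
\end{thm}
\begin{proof}
Let $G$ be the event
\[
\log\frac{U^n(E^n|e_0(A))}{Q^n(E^n)}\le nC_U+t.
\]
Given $A$, the left side is a sum of $n$ independent terms in $[-b,b]$, each of mean at most $C_U$ by Lemma~\ref{lem:Q}. So $\Pr(G^c)\le e^{-t^2/(2nb^2)}$ by Lemma~\ref{lem:hoeffding}.

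The leaked information equals $\Ex\log J$, where
\begin{align*}
J&:=|\bM|\,P_{M|E^nS}(M|E^n,S)\\
&\phantom{:}=|\bM|\sum_{a}P_{A|E^n}(a|E^n)\,\mathbf 1\{f_S(a)=f_S(A)\}.
\end{align*}
Fix $(A,E^n)$ and average over $S$. Each indicator with $a\ne A$ has mean at most $1/|\bM|$, so
\begin{equation}
\label{eq:collision}
\Ex[J\,|\,A,E^n]\le1+|\bM|\,P_{A|E^n}(A|E^n).
\end{equation}
On $G$, Bayes' rule shows that the last term is
\begin{equation}
\label{eq:bayes}
\frac{|\bM|}{|\bA|}\,\frac{U^n(E^n|e_0(A))}{P_{E^n}(E^n)}
\le e^{\Delta+t}\,\frac{Q^n(E^n)}{P_{E^n}(E^n)}.
\end{equation}
Let $J'$ equal $J$ on $G$ and $1$ on $G^c$. The event $G$ is determined by $(A,E^n)$, and $\Ex[Q^n(E^n)/P_{E^n}(E^n)]\le\sum_{z^n}Q^n(z^n)=1$. Thus \eqref{eq:collision} and \eqref{eq:bayes} give $\Ex J'\le1+e^{\Delta+t}$. Since $J\le|\bM|$,
\[
\Ex\log J\le\Ex\log J'+\Pr(G^c)\log|\bM|,
\]
and Jensen's inequality $\Ex\log J'\le\log\Ex J'$ yields \eqref{eq:finite}.
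\end{proof}

\begin{thm}
\label{thm:main}
Let $V$ and $W$ be DMCs and $U=W\circ V$. Take any channel encoders $e_0[n]:\bA_n\to\bX^n$ and any c-universal$_2$ hash functions $f_{S_n}:\bA_n\to\bM_n$. Let $M_n$ be uniform on $\bM_n$ and independent of $S_n$, and put $I_n:=I(M_n\wedge E^nS_n)$.

\emph{(i)} If $\log|\bA_n|\ge nC_V-o(n)$ and $\log|\bM_n|=nR+o(n)$, then
\[
\limsup_{n\to\infty}\frac{I_n}{n}\le|R-(C_V-C_U)|^+,
\]
and $I_n\to0$ when $R<C_V-C_U$.

\emph{(ii)} Let $0<\gamma<1$. If $\log|\bA_n|\ge nC_V-o((\sqrt n)^{1+\gamma})$ and $\log|\bM_n|=n(C_V-C_U)+(L+o(1))(\sqrt n)^{1+\gamma}$, then
\[
\limsup_{n\to\infty}\frac{I_n}{(\sqrt n)^{1+\gamma}}\le|L|^+,
\]
and $I_n\to0$ when $L<0$.
\end{thm}
\begin{proof}
In case (i) put $\beta_n:=n$ and $\ell:=R-(C_V-C_U)$. In case (ii) put $\beta_n:=(\sqrt n)^{1+\gamma}$ and $\ell:=L$. In both cases $\Delta\le(\ell+o(1))\beta_n$ and $\log|\bM_n|=O(n)$. Choose $t=2b\sqrt{n\log n}$, so that $t=o(\beta_n)$ and $e^{-t^2/(2nb^2)}=n^{-2}$. Then \eqref{eq:finite} gives
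\[
I_n\le\log\bigl(1+e^{(\ell+o(1))\beta_n}\bigr)+O(1/n).
\]
The right side is $(|\ell|^++o(1))\beta_n$, and it tends to $0$ if $\ell<0$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} contains all four assertions of \cite[Theorem~2]{akcay}. The capacity-achieving encoders of that theorem are taken in its proof to satisfy
\begin{equation}
\label{eq:size}
\log|\bA_n|\ge nC_V-O(\sqrt n),
\end{equation}
as optimal codes for a fixed error probability do \cite{ppv}. This implies both of our conditions on $|\bA_n|$. The first-order conclusions are identical. The second-order conclusions of \cite{akcay} have $L+2U_c|\bX||\bE|$ in place of our $L$, where $U_c$ is minus the logarithm of the smallest positive entry of $U$. They follow from (ii) because $U_c\ge0$.
\end{rem}

\begin{rem}
The two bounds cannot be lowered in general. Let $V$ be noiseless on $\{0,1\}^2$ and let $W$ output the first bit, so that $C_V=2\log2$ and $C_U=\log2$. Use all words in which the last $k_n$ letters have second bit $0$, and let $|\bM_n|$ be a power of two. Since $H(M_n|E^nS_n)\le H(A_n|E^n)=(n-k_n)\log2$,
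\[
I_n\ge\log|\bM_n|-n(C_V-C_U)+k_n\log2.
\]
For $k_n=0$ both bounds of Theorem~\ref{thm:main} are therefore attained. For $k_n=\lfloor n/\log n\rfloor$ the code rate still tends to $C_V$, but with the message sizes of (ii) we get $I_n/(\sqrt n)^{1+\gamma}\to\infty$. So a second-order bound does require a condition on the speed of convergence, such as \eqref{eq:size} or the weaker one in (ii).
\end{rem}

\begin{rem}
Conjecture~1 of \cite{akcay} asserts that, for capacity-achieving encoders and $s=1/\sqrt n$, the entropy $H(A_n|E^n)$ is within $O(\sqrt n)$ of
\[
H_{1+s}(A_n|E^n):=-\tfrac1s\log\Ex\bigl[P_{A_n|E^n}(A_n|E^n)^s\bigr].
\]
This can fail even for zero-error codes satisfying \eqref{eq:size}. Let $V$ be noiseless on $\{0,1,2\}$ and let $W$ reveal only whether a letter is nonzero. There are $N_k=\binom nk2^k$ words of weight $k$, and $N_k/N_{k-1}=2(n-k+1)/k$. So $N_k$ is largest at $k_1=\lfloor2(n+1)/3\rfloor$, and $N_{k_1}\ge3^n/(n+1)$. For large $n$ put $k_0=k_1-\lceil n^{3/4}\rceil$. The ratios for $k_0<k\le k_1$ are $1+O(n^{-1/4})$, whence $N_{k_0}\ge3^ne^{-O(\sqrt n)}$.

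Take as codewords all words of weight $k_0$, together with all words whose support is one of $\lceil N_{k_0}/2^{k_1}\rceil\le\binom n{k_1}$ chosen sets of size $k_1$. Then \eqref{eq:size} holds, and the weight $K$ of the transmitted word takes each of the values $k_0,k_1$ with probability $\frac12+o(1)$. Given $E^n$, the word is uniform on $2^K$ possibilities. Therefore
\begin{align*}
H(A_n|E^n)&=\bigl(k_0+(\tfrac12+o(1))n^{3/4}\bigr)\log2,\\
H_{1+s}(A_n|E^n)&=-\tfrac1s\log\Ex\,2^{-sK}\le k_0\log2+O(\sqrt n),
\end{align*}
and the difference is not $O(\sqrt n)$.
\end{rem}

\section{Conclusion}

For a uniform message sent over a finite-alphabet wiretap channel with a c-universal$_2$ hash function, we bounded the leakage in terms of the eavesdropper's channel and the sizes of the two message sets alone. For channel codes sufficiently close to capacity, this single inequality gives the first- and second-order results of \cite{akcay} without any conjecture, and improves the second-order bound to $|L|^+$.

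\end{document}
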